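# A Sharp Batch-Size Threshold for Asynchronous Stochastic Frank-Wolfe over Nuclear-norm Balls

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhuo, Lei, Dimakis and Caramanis introduced SFW-asyn, an asynchronous stochastic Frank-Wolfe method with rank-one messages. They asserted that on noiseless matrix sensing a constant batch size preserves its $O(1/k)$ rate. We determine what the method does on this problem with Gaussian measurements. It always converges almost surely, to a deterministic limit that does not depend on the delays.

For a rank-$r$ target $X^*\in\mathbb R^{d\times d}$ in the ball of radius $\theta$, and large $d$, the limit undergoes a sharp transition at batch size $rd/(1-\|X^*\|_*/\theta)$. Above it, the loss is $O(1/k^2)$. Below it, the limit approaches an explicit soft-thresholding of $X^*$. If $\theta=\|X^*\|_*$, every constant batch size fails, in every dimension. For rank-one targets, a matching lower bound holds for every way of forming convex combinations of subexponentially many messages.

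## 1 Introduction

We study noiseless matrix sensing under a nuclear norm constraint:

$$
\min_{\|X\|_*\le\theta}\;F(X)=\mathbb E\big(\langle A,X\rangle-\langle A,X^*\rangle\big)^2=\|X-X^*\|_F^2. \tag{1}
$$

Here $A\in\mathbb R^{D_1\times D_2}$ has independent standard normal entries. The target $X^*\neq0$ has rank $r$, and $\kappa=\|X^*\|_*/\theta\le1$.

In SFW-asyn [Zhuo et al., 2019], a worker sends only the leading singular vectors of a mini-batch gradient. The price of such short messages is the batch size. The $O(1/k)$ guarantee needs batches that grow like $k^2$, and the guarantee for a constant batch size $m$ has a residual of order $m^{-1/2}$.

Section 4.1 of that paper proposes a way out. It states, without proof, that a constant batch keeps the $O(1/k)$ rate under *shrinking gradient variance*, and names noiseless matrix sensing and completion as examples. Problem (1) is a very favorable case. It is perfectly conditioned, and the variance of one stochastic gradient is $4(D_1D_2+1)F(X)$, which vanishes at the solution.

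This leads to two questions.

*(1) Exactly how small can a constant batch be if SFW-asyn is to recover $X^*$?*

*(2) What does the method compute when the batch is smaller?*

### Our contributions.

We prove a dichotomy that holds for every dimension, batch size and delay bound $\tau$ (Theorem 1). Either the expected loss is $O((\tau+1)^2/k^2)$, which is tight, or the iterates converge almost surely to the unique solution of a fixed-point equation.

We then locate the transition (Theorem 2). For large $d\times d$ matrices the critical batch size is

$$
m^*=\frac{rd}{1-\kappa}.
$$

So *each* batch must contain on the order of as many samples as $X^*$ has degrees of freedom, however many workers or iterations are used. Below $m^*$ we compute the limit exactly (Corollary 1). Above $m^*$ we also give an explicit finite-time bound (Theorem 3).

The case $\kappa=1$ is the normalization in the experiments of Zhuo et al., which also add label noise. In this case no constant batch size works, so the assertion above is false. Their numbered theorems are not affected.

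Finally, we prove a lower bound for all masters that take convex combinations of the messages (Theorem 4). We also show that the failure at $\kappa=1$ persists for finite sums, including matrix completion (Proposition 1).

### Related work.

**Stochastic Frank-Wolfe under interpolation.** Hazan and Luo [2016] use batches of order $k^2$. The closest result to ours is by Xiao et al. [2020], who reduce this to order $k$ under an interpolation condition that (1) satisfies. They give no lower bound. Unconstrained stochastic gradient descent needs no growth at all under interpolation [Ma et al., 2018]. Other Frank-Wolfe variants work with small batches by keeping a running gradient estimate [Mokhtari et al., 2020; Négiar et al., 2020], and Islamov et al. [2026] derive batch-size rules for a momentum variant from upper bounds. The workers of SFW-asyn keep no such estimate.

**Bias of normalized updates.** It is known that averaging singular vectors [Zheng et al., 2018] or signs [Karimireddy et al., 2019] can fail to converge. The mean of a randomly perturbed linear oracle has been used as a smoothing device [Berthet et al., 2020; Dubois-Taine et al., 2022]. In our setting the perturbation scales with the unknown residual. Paquette et al. [2026] find a different critical batch effect, which governs preconditioning in Muon. We know of no earlier recovery threshold or exact limit for constant-batch Frank-Wolfe on (1).

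**Tools.** The overlap function $q$ below comes from the theory of spiked random matrices [Baik et al., 2005; Benaych-Georges and Nadakuditi, 2012]. Bandeira et al. [2024] give general non-asymptotic versions, and we include a short proof of the form we need. Rates of order $1/k^2$ for interior solutions are known with exact gradients [Bach et al., 2012; Wirth et al., 2023]. Lemma 2 adapts the monotone extension argument of Debrunner and Flor [1964], and our exponential drift bound follows Hajek [1982].

## 2 Preliminary

### 2.1 Frank-Wolfe method

For a matrix $Y$ with leading singular vectors $u,v$, put $U(Y)=\theta uv^\top$. This maximizes $\langle Y,\cdot\rangle$ over the ball. The map $U$ is continuous wherever the top singular value is simple, hence almost everywhere.

A worker holding $X$ draws $m$ fresh measurements and returns the *message*

$$
U\Big(\sum_{i=1}^m\langle A_i,X^*-X\rangle A_i\Big). \tag{2}
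$$

On accepting the $k$-th message $U_k$, the master sets

$$
X_k=(1-\eta_k)X_{k-1}+\eta_kU_k,\qquad \eta_k=\frac2{k+1}.
$$

### 2.2 Computational Model

The message $U_k$ is computed at $X_{\pi(k)}$, where $\max(0,k-1-\tau)\le\pi(k)\le k-1$. The case $\tau=0$ is ordinary stochastic Frank-Wolfe.

As in Zhuo et al., the delays are independent of the samples. We condition on them and on $X_0\ne X^*$, so $\pi$ is an arbitrary fixed sequence. Let $\mathcal F_k=\sigma(U_1,\dots,U_k)$. The law of a message has no atoms, so almost surely $X_k\ne X^*$ for all $k$.

### 2.3 Notation

We write $|\cdot|$ for the Frobenius or Euclidean norm, $\|\cdot\|$ for the spectral norm, and $\mathbb S$ for the set of matrices $e$ with $|e|=1$. The matrix $Z$ is standard Gaussian. Set

$$
d=\min(D_1,D_2)\ge2,\qquad \omega=\sqrt{D_1}+\sqrt{D_2},\qquad D=2\theta,\qquad \bar\tau=\tau+1 .
$$

Write $X^*=\sum_{i\le r}\sigma_iu_iv_i^\top$ with $\sigma_1\ge\dots\ge\sigma_r>0$, and $P=\sum_{i\le r}u_iv_i^\top$. Define

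$$
q(s)=\frac{(1-D_1D_2/s^2)_+}{\sqrt{(1+D_1/s)(1+D_2/s)}} .
$$

This function is zero up to $s=\sqrt{D_1D_2}$ and then increases strictly towards $1$. The **critical batch size** $m^*$ solves $q(m^*/r)=\kappa$, with $m^*=\infty$ if $\kappa=1$. For square matrices, $q(s)=(1-d/s)_+$ and $m^*=rd/(1-\kappa)$.

## 3 Methodology

Let $e=(X^*-X)/|X^*-X|$ and $a_i=\langle A_i,e\rangle$. The sum in (2) is a positive multiple of $\sum_ia_iA_i$. The component of the latter along $e$ is $|a|^2$. Given $a$, its orthogonal component is $|a|$ times a standard Gaussian on $e^\perp$. Hence the message is distributed as $U(Y_e)$, where

$$
Y_e=\chi e+Z-\langle Z,e\rangle e \tag{3}
$$

and $\chi=|a|$ is a $\chi_m$ variable independent of $Z$.

The size of the residual does not appear in (3). The noise shrinks near $X^*$, but the signal shrinks equally, and the linear oracle sees only their ratio. This is why shrinking variance is not enough.

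Define the *mean message* $M(e)=\mathbb E\,U(Y_e)$. The mean update vanishes at $X=X^*-\mu e$ exactly when

$$
X^*=M(e)+\mu e,\qquad e\in\mathbb S,\quad\mu\ge0, \tag{4}
$$

where $\mu=0$ is included as a limiting case. Two lemmas, proved in Appendix A, describe this equation.

**Lemma 1 (The mean message).**

(a) $M$ is continuous, and $\langle M(e)-M(e'),e-e'\rangle>0$ for distinct $e,e'\in\mathbb S$.

(b) $M(Q_1eQ_2^\top)=Q_1M(e)Q_2^\top$ for orthogonal $Q_1,Q_2$. If $e$ is diagonal and nonnegative, then so is $M(e)$, and $M(e)_{ii}>0$ if and only if $e_{ii}>0$.

(c) The support of $U(Y_e)$ contains $\theta uv^\top$ for all unit $u,v$ with $u^\top ev\ge0$. In particular, it contains a pair $\pm\theta uv^\top$.

For $|b|\le1$ define

$$
V_b(S)=|S|-\langle b,S\rangle,\qquad \psi_b(e)=\langle e-b,\,M(e)-X^*\rangle .
$$

The function $V_b$ is our potential, and $\psi_b$ is its rate of decrease.

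**Lemma 2 (An alternative).** Exactly one of the following holds.

(I) There are $\gamma>0$ and $b$ with $|b|\le1-\gamma/D$ such that $\psi_b\ge\gamma$ on $\mathbb S$.

(II) Equation (4) has a solution $(e^*,\mu)$. This solution is unique.

## 4 Theoretical Analysis

We first show that this alternative decides the behavior of the algorithm, and then determine which case occurs. All proofs are in the appendix.

**Theorem 1 (The limit of constant-batch SFW-asyn).** Consider problem (1) with any $m\ge1$ and $\tau\ge0$.

In case (I), $X_k\to X^*$ almost surely, and for all $k\ge1$,

$$
\mathbb E F(X_k)\le\Big(\frac{32D^3}{\gamma^2}\Big)^2\,\frac{\big(\bar\tau/2+\log(17D/\gamma)+2\big)^2}{k^2}.
$$

Moreover, some admissible delay sequence has $\limsup_k k^2\,\mathbb EF(X_k)\ge\gamma^2\bar\tau^2/4$.

In case (II), $X_k\to X_\infty:=M(e^*)$ and $F(X_k)\to\mu^2$ almost surely.

The constant $\gamma$ depends on the instance and on $m$, but not on $\tau$ or $k$.

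### 4.1 The Critical Batch Size

**Theorem 2 (The threshold).** Let $\varepsilon=8(r/d)^{1/4}$.

(a) If $\kappa<q(m/r)-\varepsilon$, then case (I) holds.

(b) If $r'=r-8\varepsilon\theta/\sigma_r>0$ and $g=\kappa-q(m/r')-\varepsilon>0$, then case (II) holds with $\mu\ge\min(\sigma_r/2,\ \theta g/\sqrt r)$.

(c) If $\kappa=1$, then case (II) holds with $\mu>0$, for every $m$ and all $D_1,D_2\ge2$.

For example, take square matrices with $d\to\infty$, $r=o(d)$ and $\sigma_r\ge c\theta/r$. Fix $c>0$ and $\kappa,\delta\in(0,1)$. For large $d$, the method recovers $X^*$ if $m\ge(1+\delta)m^*$ and fails if $m\le(1-\delta)m^*$.

**Corollary 1 (The limit below the threshold).** Fix $\theta$, $r$ and $\sigma_1,\dots,\sigma_r$. Let $D_1=D_2=d\to\infty$ and $m/d\to\alpha\in(0,\infty)$, with $\alpha(1-\kappa)<r$. Let $\lambda\in(0,\sigma_1]$ be the unique root of

$$
\sum_{i}(\sigma_i-\lambda)_+=\theta\Big(1-\frac1\alpha\sum_i\min\big(1,\sigma_i^2/\lambda^2\big)\Big)_+ . \tag{5}
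$$

Then

$$
\Big|X_\infty-\sum_i(\sigma_i-\lambda)_+u_iv_i^\top\Big|\to0,\qquad F(X_\infty)\to\sum_i\min(\sigma_i,\lambda)^2 .
$$

A small batch therefore acts as a nuclear norm penalty. If $\kappa=1$ and $\alpha\ge\theta/\sigma_r$, then $\lambda=\theta/\alpha$, and the limiting loss is asymptotic to $r\theta^2d^2/m^2$. Table 1 shows the three regimes.

| Batch size $m=\alpha d$ | Limit of $X_k$ | Loss |
|---|---|---|
| $\alpha\le\sum_i\sigma_i^2/\sigma_1^2$ | $0$ | tends to $\sum_i\sigma_i^2$ |
| $\sum_i\sigma_i^2/\sigma_1^2<\alpha<r/(1-\kappa)$ | $X^*$ soft-thresholded at $\lambda$ | tends to $\sum_i\min(\sigma_i,\lambda)^2$ |
| $\alpha>r/(1-\kappa)$ | $X^*$ | $O(\bar\tau^2/k^2)$ |

*Table 1: SFW-asyn on (1) for large $d$. The first two rows hold up to errors that vanish as $d\to\infty$. The last row is exact.*

The constant in Theorem 1 may grow with the dimension. The next bound is explicit.

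**Theorem 3 (A finite-time bound).** If $m>m^*$, then for all $k\ge1$,

$$
\sqrt{\mathbb EF(X_k)}\le\frac{\theta}{1-\sqrt{m^*/m}}\left(8\sqrt{\frac{\bar\tau}{k}}+7\omega\sqrt{\frac r{dm}}\right).
$$

For square matrices and $m\ge(1+\delta)m^*$, this gives $\mathbb EF(X_k)=O_\delta\big(\theta^2(\bar\tau/k+1/d)\big)$.

### 4.2 Other Masters and Finite Sums

One may hope that line search or fully corrective steps avoid the need for large batches. They do not.

**Theorem 4 (A lower bound for every convex combination).** Let $\delta\in(0,1]$ satisfy $r\le\delta^4d$ and $m\le\delta^8D_1D_2$. A master adaptively chooses $T$ query points different from $X^*$ and batch sizes at most $m$, and receives the messages (2). With probability at least $1-T\exp(-\delta^4\omega^2/50)$, every $\hat X\in\operatorname{conv}\{0,U_1,\dots,U_T\}$ satisfies

$$
F(\hat X)\ge\frac{\theta^2}{r}\big(\kappa-q(m)-13\delta\big)_+^2 .
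$$

The master may even know $X^*$. For $r=1$, Corollary 1 gives SFW-asyn the limiting loss $\theta^2(\kappa-q(m))_+^2+o(1)$. So for rank-one targets Theorem 4 is sharp, including the constant.

Zhuo et al. formulate their problem as a finite sum. The failure at $\kappa=1$ occurs there as well.

**Proposition 1 (Finite sums).** Let $F(X)=\frac1N\sum_{i\le N}\langle A_i,X-X^*\rangle^2$ with fixed nonzero $A_i$. Suppose that $\kappa=1$, that $X^*$ is the only minimizer in the ball, and that no $A_i$ has a leading singular pair with $|u^\top Pv|=1$. Draw batches uniformly with replacement, and let a zero gradient produce the message $0$. Then $\inf_{k\ge1}\mathbb EF(X_k)>0$ for every $m$ and $\tau$.

The condition on singular pairs holds almost surely for Gaussian $A_i$. For matrix completion it holds whenever all entries of $P$ have absolute value below $1$.

## 5 Conclusion

On noiseless Gaussian matrix sensing, the growing batches of SFW-asyn can be replaced by a constant batch just above $rd/(1-\kappa)$, and by nothing appreciably smaller. Above this size the rate improves to $1/k^2$. Below it the method computes a shrunken target. Bounded delays affect the speed but not the limit.

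The sharp threshold is proved for fresh Gaussian samples, and Proposition 1 is only qualitative. We leave open the threshold for matrix completion, the size of $\gamma$, and whether another master can remove the factor $r$ when $r>1$.

## Appendix A: The Mean Message

### A.1 Proof of Lemma 1

By (3), $Y_e$ has density

$$
p_e(Y)=c\,\mathbf 1\{\langle Y,e\rangle>0\}\,\langle Y,e\rangle^{m-1}\exp(-|Y|^2/2),
$$

with $c$ independent of $e$.

(a) The matrix $Y_e$ is continuous in $e$, and $U$ is almost surely continuous at $Y_e$. Dominated convergence gives continuity of $M$.

Let $n=(e-e')/|e-e'|$, and let $\mathcal R$ be the reflection in $n^\perp$. It exchanges $e$ and $e'$, so $p_{e'}=p_e\circ\mathcal R$ and

$$
\langle M(e)-M(e'),n\rangle=\int_{\langle Y,n\rangle>0}\langle U(Y)-U(\mathcal RY),n\rangle\,\big(p_e(Y)-p_e(\mathcal RY)\big)\,dY .
$$

By optimality of $U$, we have $\langle U(Y)-U(\mathcal RY),Y-\mathcal RY\rangle\ge0$. Since $Y-\mathcal RY=2\langle Y,n\rangle n$, the first factor is nonnegative. The second is nonnegative because $\langle Y,e\rangle>\langle Y,e'\rangle=\langle\mathcal RY,e\rangle$.

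Both factors are positive near $Y=n$. Indeed, there $\langle U(Y),n\rangle>0>\langle U(\mathcal RY),n\rangle$ and $p_e(Y)>0=p_e(\mathcal RY)$.

(b) Equivariance follows from (3). Let $e$ be diagonal and nonnegative. Negating row $i$ together with column $i$ (whichever exist) fixes $e$. Hence it fixes $M(e)$, which must be diagonal.

If $e_{ii}=0$, negating row $i$ alone fixes $e$, so $M(e)_{ii}=0$. If $e_{ii}>0$, it produces some $e'\ne e$, and (a) gives $4M(e)_{ii}e_{ii}>0$.

(c) The matrix $uv^\top$ lies in the closure of $\{p_e>0\}$, and $U$ is continuous there. For the last claim take $u\perp ev$. ∎

### A.2 Proof of Lemma 2

Put $h(e)=M(e)-X^*$ and $\gamma=\max_{|b|\le1}\min_{e\in\mathbb S}\psi_b(e)$. Apply the minimax theorem to the unit ball and the compact set $\operatorname{conv}\{(\langle e,h(e)\rangle,h(e)):e\in\mathbb S\}$. It gives finitely many $e_i\in\mathbb S$ and weights $p_i>0$ summing to one such that, with $h_i=h(e_i)$, $\bar e=\sum p_ie_i$ and $\bar h=\sum p_ih_i$,

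$$
\gamma=\sum_ip_i\langle e_i,h_i\rangle+|\bar h|
=\frac12\sum_{i,j}p_ip_j\langle e_i-e_j,h_i-h_j\rangle+\big(\langle\bar e,\bar h\rangle+|\bar h|\big).
$$

Both terms are nonnegative. If $\gamma=0$, Lemma 1(a) forces all $e_i$ to equal a single $e$, and then $h(e)=-|h(e)|e$. This solves (4).

If $\gamma>0$, take a maximizing $b$ and test $e=b/|b|$ (any $e$ if $b=0$). This gives $\gamma\le(1-|b|)D$, so (I) holds.

The cases exclude each other, because a solution of (4) has $\psi_b(e)=-\mu(1-\langle b,e\rangle)\le0$. Finally, two solutions with $e\ne e'$ would give

$$
0=\langle M(e)-M(e'),e-e'\rangle+(\mu+\mu')(1-\langle e,e'\rangle)>0.\qquad∎
$$

## Appendix B: Proof of Theorem 1

Let $S_k=\frac{k(k+1)}2(X^*-X_k)$ and $e_k=(X^*-X_k)/|X^*-X_k|$. Then

$$
S_0=0,\qquad S_k=S_{k-1}+k(X^*-U_k),\qquad \mathbb E[U_k\mid\mathcal F_{k-1}]=M(e_{\pi(k)}).
$$

The $k$-th increment has norm at most $kD$. The function $V_b$ is $2$-Lipschitz, and $(1-|b|)|S|\le V_b(S)\le2|S|$.

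We repeatedly use that a martingale whose $k$-th difference is $O(k)$ is almost surely $o(n^2)$ at time $n$. This follows from Azuma's inequality and the Borel-Cantelli lemma.

**Lemma 3.** If $|b|\le1$ and $S_{k-1}\ne0$, then

$$
\mathbb E[V_b(S_k)-V_b(S_{k-1})\mid\mathcal F_{k-1}]\le-k\,\psi_b(e_{\pi(k)})+\frac{2\bar\tau k^2D^2}{|S_{k-1}|}.
$$

*Proof.* We have $|S+H|\le|S|+\langle S/|S|,H\rangle+|H|^2/(2|S|)$. So the increment of $V_b$ is at most

$$
k\langle e_{k-1}-b,X^*-U_k\rangle+\frac{k^2D^2}{2|S_{k-1}|}.
$$

Also,

$$
|e_{k-1}-e_{\pi(k)}|\le\frac{2|S_{k-1}-S_{\pi(k)}|}{|S_{k-1}|}\le\frac{2\tau kD}{|S_{k-1}|},
$$

where the first inequality is trivial if $\pi(k)=0$. Replace $e_{k-1}$ by $e_{\pi(k)}$ and take the conditional expectation. ∎

### B.1 Case (I)

Write $V_k=V_b(S_k)$. Fix $n$, and set $z=\gamma/(16nD^2)$ and $\rho_k=zk\gamma/4$ for $k\le n$. Since $\gamma\le D$, we have $z|V_k-V_{k-1}|\le2zkD\le1/8$.

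Suppose $|S_{k-1}|\ge4\bar\tau nD^2/\gamma$. Then Lemma 3 bounds the drift by $-k\gamma/2$. Using $\exp(x)\le1+x+x^2$ for $|x|\le1$,

$$
\mathbb E[\exp(z(V_k-V_{k-1}))\mid\mathcal F_{k-1}]\le1-zk\gamma/2+4z^2k^2D^2\le1-\rho_k .
$$

Otherwise $zV_{k-1}\le\bar\tau/2$, and $\exp(z(V_k-V_{k-1}))\le1+4zkD=1+16\rho_kD/\gamma$. In both cases,

$$
\mathbb E[\exp(zV_k)\mid\mathcal F_{k-1}]\le(1-\rho_k)\exp(zV_{k-1})+\rho_k\frac{17D}{\gamma}\exp(\bar\tau/2).
$$

By induction, $\mathbb E\exp(zV_n)\le\exp(c_0)$ with $c_0=\bar\tau/2+\log(17D/\gamma)$. Thus $\Pr(zV_n>c_0+t)\le\exp(-t)$, and $\mathbb E(zV_n)^2\le(c_0+2)^2$. Since $1-|b|\ge\gamma/D$,

$$
|X_n-X^*|\le\frac{2DV_n}{\gamma n(n+1)}\le\frac{32D^3}{\gamma^2n}\,zV_n .
$$

This proves the upper bound. The bound is summable in $n$, which gives almost sure convergence.

For the lower bound take $\pi(k)=\bar\tau\lfloor(k-1)/\bar\tau\rfloor$. Condition (I) implies $|M(e)-X^*|\ge\gamma/2$ for all $e$. If $j$ is a multiple of $\bar\tau$, the next $\bar\tau$ messages are all computed at $X_j$. By Jensen's inequality, $\mathbb E|S_{j+\bar\tau}-S_j|\ge\bar\tau j\gamma/2$.

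So one of $\mathbb E|S_j|$ and $\mathbb E|S_{j+\bar\tau}|$ is at least $\bar\tau j\gamma/4$. Hence $\limsup_kk\,\mathbb E|X_k-X^*|\ge\bar\tau\gamma/2$, and the claim follows by squaring.

### B.2 Case (II)

Take $b=e^*$ and drop the subscript from $V$ and $\psi$. By (4),

$$
\psi(e)=\langle e-e^*,M(e)-M(e^*)\rangle+\mu(1-\langle e,e^*\rangle).
$$

This is continuous, and positive except at $e^*$. By compactness, for each $\delta>0$ there is $K_\delta\ge1$ such that

$$
|M(e)-M(e^*)|\le\delta+K_\delta\psi(e)\qquad(e\in\mathbb S). \tag{6}
$$

**The case $\mu=0$.** The function $L(S)=\langle e^*,S\rangle+K_\delta V(S)$ is Lipschitz and at least $|S|$. By Lemma 3 and (6), its drift at step $k$ is at most $2\delta k$ whenever $|S_{k-1}|\ge Ck$, where $C=2K_\delta\bar\tau D^2/\delta$.

Let $j\le n$ be the last index with $|S_{j-1}|<Cj$. It exists because $S_0=0$. Then $L(S_j)=O(n)$, and summing from $j$ to $n$ gives, almost surely,

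$$
|S_n|\le L(S_n)\le O(n)+\delta n(n+1)+o(n^2).
$$

Hence $\limsup|X_n-X^*|\le2\delta$ for every $\delta>0$.

**The case $\mu>0$.** We use the following fact, proved in B.3.

**Lemma 4.** If $\mu>0$, then $|S_k|/k\to\infty$ almost surely.

It shows that the error term in Lemma 3 is $o(k)$. Summing over $k$ and using $V\ge0$ gives $\sum_{k\le n}k\psi(e_{\pi(k)})=o(n^2)$ almost surely. By (6) and the martingale bound,

$$
X_n=\frac{\sum_{k\le n}kU_k}{\sum_{k\le n}k}=\frac{\sum_{k\le n}kM(e_{\pi(k)})}{\sum_{k\le n}k}+o(1)\longrightarrow M(e^*).\qquad∎
$$

### B.3 Proof of Lemma 4

We must exclude that the iterates remain trapped within $O(1/k)$ of $X^*$. Let $K=K_{\mu/2}$ and

$$
Q(S)=\langle e^*,S\rangle-KV(S).
$$

The function $Q$ is positively homogeneous and $\Lambda$-Lipschitz, with $\Lambda=1+2K$. It satisfies $Q(S)\le|S|$ and $Q(e^*)=1$.

By (4) and (6), $\langle e^*,X^*-M(e)\rangle+K\psi(e)\ge\mu/2$. With $C_1=8K\bar\tau D^2/\mu$, Lemma 3 therefore gives

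$$
\mathbb E[Q(S_k)-Q(S_{k-1})\mid\mathcal F_{k-1}]\ge k\mu/4\quad\text{if }|S_{k-1}|\ge C_1k. \tag{7}
$$

Let $\mathcal E$ be the event $\{|S_k|/k\to\infty\}$.

**Step 1.** *There is $H$ such that, for all large $j$, $\Pr(\mathcal E\mid\mathcal F_j)\ge1/2$ on $\{Q(S_j)\ge Hj\}$.*

Let $\xi_i=Q(S_i)-\mathbb E[Q(S_i)\mid\mathcal F_{i-1}]$, so $|\xi_i|\le2\Lambda Di$. For $k=j+l$ put $\Sigma_k=\sum_{i=j+1}^ki\ge lk/2$. Azuma's inequality gives

$$
\Pr\Big(\sum_{i=j+1}^k\xi_i<-\frac{\mu\Sigma_k}8\;\Big|\;\mathcal F_j\Big)\le\exp\Big(-\frac{\mu^2l}{2048\Lambda^2D^2}\Big).
$$

Choose $l_0$ so that these bounds sum to at most $1/2$ over $l>l_0$. Set $H=\max(8\Lambda Dl_0,4C_1)$, and let $j\ge\max(l_0,8C_1/\mu)$. For $l\le l_0$, the sum of the $\xi_i$ is always at least $-Hj/2$. So with conditional probability at least $1/2$,

$$
\sum_{i=j+1}^k\xi_i\ge-Hj/2-\mu\Sigma_k/8\qquad\text{for all }k>j.
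$$

On this event, induction on $k\ge j$ using (7) gives

$$
|S_k|\ge Q(S_k)\ge Hj/2+\mu\Sigma_k/8\ge C_1(k+1).
$$

Since $\Sigma_k$ grows quadratically, $\mathcal E$ holds.

**Step 2.** *The messages can be steered.*

Work in singular bases of $e^*$. By Lemma 1(b) and (4), the matrices $e^*$, $X_\infty$ and $X^*$ are diagonal, with exactly the first $r$ entries positive. Consider the compact set

$$
\mathcal C=\{(e,0):e\in\mathbb S\}\ \cup\ \{(e,X_\infty):e\in\mathbb S,\ e_{ii}\ge0\text{ for all }i\le r\}.
$$

For $(e,W)\in\mathcal C$, the matrix $W$ lies in the convex hull of the support of $U(Y_e)$, by Lemma 1(c). Indeed, $0$ is the midpoint of a pair $\pm\theta uv^\top$. The matrix $X_\infty$ is a convex combination of $0$ and $\theta$ times the first $r$ diagonal matrix units.

Hence $\Pr(\langle t,U(Y_e)-W\rangle<\delta)>0$ for all $t\in\mathbb S$ and $\delta>0$. By Fatou's lemma this probability is lower semicontinuous in $(e,W,t)$. It is therefore at least some $p(\delta)>0$ on $\mathcal C\times\mathbb S$.

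**Step 3.** *For each $\ell$ there are $n$ and $p_\ell>0$ such that, for $j\ge n^2$,*

$$
\Pr\big(Q(S_{j+n})\ge H(j+n)\mid\mathcal F_j\big)\ge p_\ell\quad\text{on }\{|S_j|\le\ell j\}.
$$

Let $\nu=\mu\min_{i\le r}e^*_{ii}$ and $n_1=\lfloor\mu n/(4\Lambda\theta)\rfloor$. Since $\mu\le|X^*|\le\theta$, we have $n_1\le n$. Choose $n$ so large that

$$
\nu(n_1-\tau)>\ell+3D\sqrt n,\qquad \tfrac34n\mu-\Lambda(\ell+3D\sqrt n)\ge2H. \tag{8}
$$

Set $W_i=0$ for $i\le n_1$ and $W_i=X_\infty$ for $n_1<i\le n$. Let $\Gamma_i=\sum_{l\le i}(U_{j+l}-W_l)$. Call step $i$ *good* if

$$
\langle\Gamma_{i-1},U_{j+i}-W_i\rangle\le(D/n)|\Gamma_{i-1}|.
$$

As $|\Gamma_{i-1}|\le nD$, a good step has $|\Gamma_i|^2\le|\Gamma_{i-1}|^2+3D^2$. So if the first $i$ steps are good,

$$
\Big|\frac{S_{j+i}}j-\sum_{l\le i}(X^*-W_l)\Big|\le\ell+D\sqrt{3n}+\frac{Dn^2}j\le\ell+3D\sqrt n. \tag{9}
$$

The first $r$ diagonal entries of each $X^*-W_l$ are at least $\nu$. A step $i>n_1$ reads an iterate $j+i'$ with $n_1-\tau\le i'<i$. If all earlier steps were good, (8) and (9) show that the first $r$ diagonal entries of $S_{j+i'}$ are positive.

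Thus $(e_{\pi(j+i)},W_i)\in\mathcal C$ whenever the earlier steps were good. By Step 2, all $n$ steps are good with conditional probability at least $p_\ell=p(D/n)^n$.

Finally, $\sum_{l\le n}(X^*-W_l)=n\mu e^*+n_1X_\infty$ and $|X_\infty|\le\theta$. When all steps are good, (8) and (9) give $Q(S_{j+n})\ge2Hj\ge H(j+n)$.

**Step 4.** By Steps 1 and 3, $\Pr(\mathcal E\mid\mathcal F_j)\ge p_\ell/2$ on $\{|S_j|\le\ell j\}$ for all large $j$. Outside $\mathcal E$, there is an integer $\ell$ with $|S_j|\le\ell j$ infinitely often. But Lévy's zero-one law says that $\Pr(\mathcal E\mid\mathcal F_j)\to0$ almost surely outside $\mathcal E$. Hence $\Pr(\mathcal E)=1$. ∎

## Appendix C: Locating the Threshold

### C.1 The norm of a spiked Gaussian matrix

Write $a_1=\sqrt{D_1}$ and $a_2=\sqrt{D_2}$. For $\beta\ge0$ let

$$
\varphi(\beta)=\max_{s_1,s_2\in[0,1]}\Big[\beta\sqrt{(1-s_1^2)(1-s_2^2)}+a_1s_1+a_2s_2\Big]. \tag{10}
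$$

Maximizing over $s_1$ leaves the concave function $\sqrt{\beta^2(1-s_2^2)+D_1}+a_2s_2$. If $\beta^4\le D_1D_2$, its maximum is at $s_2=1$, and $\varphi(\beta)=\omega$. Otherwise $\varphi(\beta)=\sqrt{(\beta^2+D_1)(\beta^2+D_2)}/\beta$.

So $\varphi$ is convex and $C^1$, with $\varphi'(\beta)=q(\beta^2)$. In the second range, $\varphi\varphi''+\varphi'^2=1+3D_1D_2/\beta^4\le4$, whence $\varphi''\le4/\omega$. Extending $\varphi$ evenly, we obtain

$$
\varphi(\beta+t)\le\varphi(\beta)+t\,q(\beta^2)+2t^2/\omega\qquad(\beta\ge0,\ t\in\mathbb R). \tag{11}
$$

**Lemma 5.** Every matrix $B$ satisfies $\mathbb E\|B+Z\|\ge\varphi(\|B\|)-3\omega/\sqrt d$. If $B$ has rank at most $R$, with $R\ge1$, then also $\mathbb E\|B+Z\|\le\varphi(\|B\|)+2\omega\sqrt{R/d}$.

*Proof.* Let $\beta=\|B\|$. We use that a $\chi$ variable has variance at most $1$.

*Upper bound.* The Sudakov-Fernique inequality says that, of two Gaussian processes with equal means, the one with larger mean-square increments has the larger expected supremum [Chatterjee, 2005]. For unit vectors,

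$$
|uv^\top-u'v'^\top|^2\le|u-u'|^2+|v-v'|^2 .
$$

So, as in Davidson and Szarek [2001],

$$
\mathbb E\|B+Z\|\le\mathbb E\max_{|u|=|v|=1}\big[u^\top Bv+\langle g_1,u\rangle+\langle g_2,v\rangle\big],
$$

where $g_1,g_2$ are independent standard Gaussian vectors.

Let $\Pi_1,\Pi_2$ project onto the column and row spaces of $B$. Put $s_1=|u-\Pi_1u|$ and $s_2=|v-\Pi_2v|$. Then $u^\top Bv\le\beta\sqrt{(1-s_1^2)(1-s_2^2)}$, and

$$
\langle g_1,u\rangle\le a_1s_1+|\Pi_1g_1|+(|g_1|-a_1)_+ .
$$

The same holds for $g_2$. The expectation is thus at most $\varphi(\beta)+2\sqrt R+2\le\varphi(\beta)+4\sqrt R$. Now use $\omega\ge2\sqrt d$.

*Lower bound.* We may take $B$ diagonal with $B_{11}=\beta$. Negating its other entries does not change $\mathbb E\|B+Z\|$. By convexity, setting them to zero can only decrease this expectation, so we do that.

We use the Householder reduction of Dumitriu and Edelman [2002]. For $j=1,\dots,d-1$, transform the rows after $j$ orthogonally, so that the part of column $j$ below the diagonal is concentrated in a nonnegative entry $(j+1,j)$. Do the same for row $j$, using the columns after $j$. These maps depend only on column $j$ and row $j$, so the remaining block stays standard Gaussian.

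The leading $d\times d$ block is now tridiagonal. Its diagonal has mean $(\beta,0,\dots,0)$. Its entries $(j+1,j)$ and $(j,j+1)$ are $\chi_{D_1-j}$ and $\chi_{D_2-j}$ variables. Call their means $c_{1,j}$ and $c_{2,j}$, and set $c_{i,j}=0$ for $j\ge d$. Since $\mathbb E\chi_n\ge\sqrt{n-1}$,

$$
c_{i,j}\ge a_i(1-2j/d)\qquad\text{for all }j\ge1 .
$$

Let $\rho=1-d^{-1/2}$, and let $(s_1,s_2)$ be $\rho$ times a maximizer in (10). This loses at most $\omega/\sqrt d$ in (10). Define sequences

$$
x_1=\sqrt{1-s_1^2},\quad y_1=\sqrt{1-s_2^2},\quad x_{j+1}=s_1y_j,\quad y_{j+1}=s_2x_j .
$$

They decay geometrically and satisfy $|x|^2-1=s_1^2(|y|^2-1)=s_1^2s_2^2(|x|^2-1)$. So both have norm one. The squared mass of each beyond index $l$ is at most $\rho^{2l}$. Hence $\sum_jjx_j^2$ and $\sum_jjy_j^2$ are at most $1/(1-\rho^2)\le\sqrt d$.

Testing the block against the first $d$ coordinates of $x$ and $y$ gives

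$$
\mathbb E\|B+Z\|\ge\beta x_1y_1+s_1\sum_jc_{1,j}y_j^2+s_2\sum_jc_{2,j}x_j^2\ge\beta x_1y_1+a_1s_1+a_2s_2-\frac{2\omega}{\sqrt d}.
$$

The right side is at least $\varphi(\beta)-3\omega/\sqrt d$. ∎

### C.2 Estimates for the mean message

Let $e\in\mathbb S$ and $B=\sqrt m\,e$. By (3), $Y_e=B+Z+\zeta e$, where $\zeta=\chi-\sqrt m-\langle Z,e\rangle$. We have $\mathbb E\zeta^2\le\mathbb E(\chi^2-m)^2/m+1=3$.

For all $Y$ and $H$, $\langle U(Y),H\rangle\le\theta(\|Y+H\|-\|Y\|)$. So for any $B'$,

$$
\langle U(Y_e),B'-B\rangle\le\theta\big(\|B'+Z\|-\|B+Z\|+2|\zeta|\big). \tag{12}
$$

Note that $2\mathbb E|\zeta|\le4\le2\omega/\sqrt d$. If $B'$ has rank at most $r$, Lemma 5 gives

$$
\langle M(e),B'-B\rangle\le\theta\big(\varphi(\|B'\|)-\varphi(\|B\|)+\Delta\big),\qquad\Delta=7\omega\sqrt{r/d}. \tag{13}
$$

**Lemma 6.** Let $e\in\mathbb S$ be diagonal, nonnegative and supported on the first $r$ entries. Put $w_i=e_{ii}/\|e\|$, $x_i=M(e)_{ii}$ and $\hat q=q\big(m/\sum_iw_i^2\big)$. Then

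$$
\theta(\hat q-\varepsilon)\le\sum_iw_ix_i\le\sum_ix_i\le\theta(\hat q+\varepsilon).
$$

In particular, $\sum_ix_i(1-w_i)\le2\varepsilon\theta$.

*Proof.* Here $\beta=\|B\|$ satisfies $\beta^2=m/\sum_i w_i^2$. Let $I_r$ have ones in its first $r$ diagonal entries and zeros elsewhere. Apply (13) and (11) to $B'=(1-t/\beta)B$ and to $B'=B+tI_r$, and divide by $t>0$.

This gives the two outer inequalities with error $2t/\omega+\Delta/t$. For $t=2\omega(r/d)^{1/4}$ the error is at most $\varepsilon$. The middle inequality holds because $x_i\ge0$. ∎

### C.3 Proof of Theorem 2

(a) Suppose (4) has a solution, and use singular bases of $e$. By Lemma 1(b), $X^*$ is diagonal with entries $x_i+\mu e_{ii}$, which are positive exactly when $e_{ii}>0$. So $e$ has rank $r$, and $\sum w_i^2\le r$. Lemma 6 gives

$$
\kappa\theta\ge\sum_ix_i\ge\theta(q(m/r)-\varepsilon),
$$

a contradiction.

(b) Use singular bases of $X^*$. Let $\mathbb S_+$ be the set of matrices $e$ allowed in Lemma 6. It is homeomorphic to a simplex.

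Map $e\in\mathbb S_+$ to the normalized entrywise positive part of $2De+X^*-M(e)$. The latter matrix is diagonal and supported on the first $r$ entries. Its inner product with $e$ is at least $D$. So this is a continuous map of $\mathbb S_+$ to itself, and Brouwer's theorem gives a fixed point $e$.

If $e_{ii}=0$ for some $i\le r$, then entry $i$ of $2De+X^*-M(e)$ equals $\sigma_i>0$, which is impossible at a fixed point. So all $r$ entries are positive, and $X^*=M(e)+\mu e$ for some real $\mu$. With $\hat\lambda=\mu\|e\|$, this reads

$$
x_i=\sigma_i-\hat\lambda w_i\qquad(i\le r). \tag{14}
$$

If $\hat\lambda\ge\sigma_r/2$, then $\mu\ge\sigma_r/2$ and we are done. Otherwise every $x_i\ge\sigma_r/2$, and Lemma 6 gives $\sum(1-w_i)\le4\varepsilon\theta/\sigma_r$. Hence $\sum w_i^2\ge r-2\sum(1-w_i)\ge r'$. By Lemma 6 again,

$$
\mu\sum_ie_{ii}=\kappa\theta-\sum_ix_i\ge\theta g>0 .
$$

Since $0<\sum_ie_{ii}\le\sqrt r$, we get $\mu\ge\theta g/\sqrt r$.

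(c) Every message has $\langle P,U\rangle\le\theta$, and the support of $U(Y_e)$ contains a pair $\pm\theta uv^\top$. Hence $\langle P,M(e)\rangle<\theta=\langle P,X^*\rangle$ for every $e$. This excludes $\mu=0$.

If (I) held, we could choose $t>0$ with $e=b+tP\in\mathbb S$. Then $\psi_b(e)=t\langle P,M(e)-X^*\rangle<0$, a contradiction. ∎

### C.4 Proof of Corollary 1

On $[0,\sigma_1]$, the left side of (5) decreases strictly from $\kappa\theta$ to $0$. The right side is continuous, nonnegative and nondecreasing. As $\lambda\downarrow0$ it tends to $\theta(1-r/\alpha)_+<\kappa\theta$. So the root exists and is unique.

As $d\to\infty$, we have $\varepsilon\to0$, $r'\to r$ and $g\to\kappa-(1-r/\alpha)_+>0$. So Theorem 2(b) applies for large $d$. In (14), $\hat\lambda$ lies between $\mu/\sqrt r$ and $\sigma_1$, and thus stays away from zero.

Let $(\bar\lambda,\bar w,\bar x)$ be a subsequential limit of $(\hat\lambda,w,x)$. By (14) and Lemma 6,

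$$
\bar x_i=\sigma_i-\bar\lambda\bar w_i\ge0,\qquad\bar x_i(1-\bar w_i)=0,\qquad\sum_i\bar x_i=\theta\Big(1-\frac1\alpha\sum_i\bar w_i^2\Big)_+ .
$$

Since $\bar w_i\le1$, the first two relations force $\bar w_i=\min(1,\sigma_i/\bar\lambda)$ and $\bar x_i=(\sigma_i-\bar\lambda)_+$. The third is then (5). So $\bar\lambda=\lambda$ along every convergent subsequence, and both claims follow. ∎

### C.5 Proof of Theorem 3

Let $\beta_0=\sqrt{m^*/r}$, so that $\varphi'(\beta_0)=\kappa$. Put $B'=\beta_0P$ and $b=B'/\sqrt m$. Then $|b|=\sqrt{m^*/m}<1$.

For $e\in\mathbb S$ and $B=\sqrt m\,e$, inequality (13) and convexity of $\varphi$ give

$$
\langle M(e),B-B'\rangle+\theta\Delta\ge\theta\kappa(\|B\|-\beta_0)\ge\langle X^*,B-B'\rangle .
$$

Thus $\psi_b\ge-\iota$ on $\mathbb S$, where $\iota=\theta\Delta/\sqrt m$.

Let $y_k=(\mathbb EV_b(S_k)^2)^{1/2}$. Expand the square and use Lemma 3, the bound $0\le V_b(S)\le2|S|$, and the bound $2kD$ on the increments of $V_b$. This gives

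$$
y_k^2\le y_{k-1}^2+2k\iota\,y_{k-1}+8\bar\tau k^2D^2+4k^2D^2\le(y_{k-1}+k\iota)^2+12\bar\tau k^2D^2 .
$$

By induction,

$$
y_n\le\iota\sum_{k\le n}k+\Big(12\bar\tau D^2\sum_{k\le n}k^2\Big)^{1/2}.
$$

Divide by $(1-|b|)\sum_{k\le n}k$, and use $\sum k^2/(\sum k)^2\le4/(3n)$ and $D=2\theta$. ∎

## Appendix D: Other Masters and Finite Sums

### D.1 Proof of Theorem 4

Condition on the past. Consider a query with residual direction $e$ and batch size $m'\le m$, and let $B=\sqrt{m'}\,e$. Apply (12) with $B'=B+tP$ and $t=\delta\omega$:

$$
t\langle U,P\rangle\le\theta J,\qquad J=\|B+tP+Z\|-\|B+Z\|+2|\zeta| .
$$

Since $\delta^4d\ge r\ge1$, we have $R:=\lceil\delta^4d\rceil\le2\delta^4d$ and $d^{-1/2}\le\delta^2$. The best rank-$R$ approximation $B_R$ satisfies $\|B-B_R\|\le\sqrt{m/R}\le\delta^2\omega$. The matrix $B_R+tP$ has rank at most $3\delta^4d$ and norm at most $\|B\|+t$. By Lemma 5 and (11),

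$$
\mathbb EJ\le\varphi(\|B\|+t)-\varphi(\|B\|)+(1+4+3+2)\delta^2\omega\le t\big(q(m)+12\delta\big).
$$

The four error terms come from the truncation, the upper and lower bounds in Lemma 5, and $\zeta$.

As a function of the standard Gaussian pair $(a,Z)$ from Section 3, $J$ is Lipschitz with constant at most $2+2\sqrt2<5$. Gaussian concentration gives

$$
\Pr(J>\mathbb EJ+\delta^2\omega)\le\exp(-\delta^4\omega^2/50).
$$

By a union bound, with the stated probability all $T$ messages satisfy $\langle U_k,P\rangle\le\theta(q(m)+13\delta)$. The same then holds for $\hat X$. Therefore

$$
\sqrt r\,|X^*-\hat X|\ge\langle X^*-\hat X,P\rangle\ge\theta(\kappa-q(m)-13\delta).\qquad∎
$$

### D.2 Proof of Proposition 1

By compactness there is $c\in(0,1]$ with $|u^\top Pv|\le1-c$ for every leading singular pair of every $A_i$.

At a feasible $X\ne X^*$, some index $i$ has $\langle A_i,X-X^*\rangle\ne0$. With probability $N^{-m}$ the batch consists only of $i$, and then $\langle U,P\rangle\le\theta(1-c)$. At $X=X^*$ the message is $0$. In all cases $\langle U,P\rangle\le\theta$. Hence

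$$
\mathbb E\langle U_k,P\rangle\le\theta(1-cN^{-m})\qquad\text{for every }k.
$$

For $k\ge1$, the iterate $X_k$ is a fixed convex combination of messages. So $\mathbb EX_k$ lies in the compact set

$$
\{X:\|X\|_*\le\theta,\ \langle X,P\rangle\le\theta(1-cN^{-m})\}.
$$

This set does not contain $X^*$, so $F$ has a positive minimum on it. Jensen's inequality, $\mathbb EF(X_k)\ge F(\mathbb EX_k)$, completes the proof. ∎
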